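# An e/(e−1) Guarantee for Base Stock in Lost-Sales Inventory Systems with Compound Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-review lost-sales system with compound Poisson demand, deterministic lead time $L$, holding-cost rate $h$, penalty $p$, and no setup cost. For every request-size distribution with finite mean, an explicitly computed base-stock level costs at most $e/(e-1)<1.582$ times the unrestricted nonanticipative optimum. The guarantee holds whether a request exceeding the available stock is partly filled or rejected. For the rejection rule, the factor is tight against an optimum that may use partial fills. When $hL/p$ exceeds a universal constant, the factor improves to $\sqrt2$, and this is tight for every size distribution with finite second moment. The proof compares Erlang's cost formula with a new lower bound that depends only on the lowest $e^{-hL/p}$ fraction of lead-time demand. In periodic review with arbitrary i.i.d. demand of finite mean, the factor $e/(e-1)$ holds up to an additive term independent of $L$ and $p$.

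## 1. Introduction

We prove a uniform cost guarantee for ordinary base stock in continuous-review lost-sales systems whose customers request random quantities. Customers arrive as a Poisson process, request sizes have any distribution with finite mean, and there is no setup cost. To our knowledge, no constant factor was previously known for base stock in this model.

The question arises from Hu (2026), who proves a tight factor $\sqrt2$ when every customer requests one unit. His analysis starts from Erlang's loss formula: under base-stock level $S$, the quantity on order is distributed as lead-time demand conditioned to be at most $S$. This conditional distribution makes sense for any demand process, but it generally does not describe a system that fills requests partly. What does Erlang's formula still say about such a system?

We show that it bounds the base-stock cost from above, and that its minimum exceeds the optimal cost by a worst-case factor of exactly $e/(e-1)$. Let $D$ be lead-time demand, and let $d(q)$ be the mean of its lowest $q$ fraction. Define

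$$
\mathcal E(S):=h\bigl(S-\mathbb E[D\mid D\le S]\bigr)+\frac pL\bigl(\mathbb ED-\mathbb E[D\mid D\le S]\bigr),
\qquad
\mathcal L:=\frac pL\bigl(\mathbb ED-d(e^{-hL/p})\bigr).
$$

Writing $U$ for the best base-stock cost and $\mathrm{OPT}$ for the unrestricted optimum, we prove

$$
\mathcal L\le \mathrm{OPT}\le U\le\min_{S\ge0}\mathcal E(S)\le\frac e{e-1}\,\mathcal L. \tag{1}
$$

A manager can therefore use the level that minimizes $\mathcal E$ and certify its quality with $\mathcal L$. Both calculations need only the distribution of $D$.

Hu's worst case has a lead time that is long relative to $p/h$. In that regime, random request sizes do not raise the worst-case factor. Once $hL/p$ exceeds a universal constant, the factor is at most $\sqrt2$ for all size distributions. For other parameters, we do not determine whether base stock with partial fills can exceed $\sqrt2$.

The main difficulty is the lower bound. Deliveries during the most recent lead time were ordered before any demand in that interval occurred. Looking backward through this interval shows that a policy's mean inventory must be a point of immediate exercise in a finite-horizon stopping problem. The process being stopped is mean supply minus demand, and it has no upward jumps. The stopping value therefore lies below an exponential function, which produces the quantile $e^{-hL/p}$. An identity relating $\mathcal E$ to the derivative of $d$ then gives the factor.

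## 2. Literature Review

**Base-stock costs with random request sizes.** Feeney and Sherbrooke (1966) study base stock under compound Poisson demand. Chen et al. (2011) correct their lost-sales analysis for geometric sizes and note that the general case remains open. If requests that do not fit are rejected, the system is a multirate loss system with the product form of Kaufman (1981) and Roberts (1981). Arts et al. (2015) use conditioned demand distributions to approximate the pipeline in periodic review. We use the product form as a one-sided bound.

**Approximation guarantees.** Base stock is asymptotically optimal for large penalties under conditions on the demand tail (Huh et al. 2009). Constant orders are asymptotically optimal for long lead times (Goldberg et al. 2016). Table 1 lists the closest guarantees. For unit demand, Hu's factor is stronger than (1).

*Table 1. Closest guarantees for lost-sales systems without setup costs*

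| Result | Review and demand | Policy | Guarantee |
|---|---|---|---|
| Levi et al. (2008) | Periodic, independent | Dual balancing | $2$ |
| Xin (2026) | Periodic, i.i.d. | Capped base stock | $7/3$ |
| Xin (2022); Tong and Xu (2026) | Continuous, unit Poisson | Better of base stock and constant order | Asymptotic $1.79$; $1.249$ |
| Hu (2026) | Continuous, unit Poisson | Base stock | Tight $\sqrt2$ |
| This paper | Continuous, compound Poisson | Base stock | $e/(e-1)$; tight $\sqrt2$ for large $hL/p$ |

The preprint arXiv:2612.43377 obtains the constant $e/(e-1)$ with capped policies in periodic-review dual sourcing. It also shows that dual-index policies, the analogue of ordinary base stock, have no constant guarantee under general demand. Our policy has no cap, and our purely multiplicative factor uses the compound Poisson structure.

**Lower bounds.** The comparison of Janakiraman et al. (2007) gives a newsvendor lower bound. In our notation, it is $\mathcal L$ with $e^{-hL/p}$ replaced by the larger number $p/(p+hL)$, so it never exceeds $\mathcal L$. Xin and Goldberg (2016) average over the committed pipeline, and Hu (2026) assigns it a potential.

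Tong and Xu (2026) impose equal mean inventory at dates within a lead time. Our Lemma 1 is a stopping-time form of that idea. The exponential function in Lemma 2 is familiar from perpetual stopping problems (Darling et al. 1972). The new step is to derive it from a finite-horizon exercise condition and convert it into $\mathcal L$. The weighting in Section 4.4 is the one used in randomized ski rental (Karlin et al. 1994).

## 3. Model and Policies

### 3.1 System and Admissible Policies

Customers arrive at Poisson rate $\lambda>0$ with i.i.d. positive request sizes. Let $\nu$ be $\lambda$ times the size distribution, and assume $m:=\int x\,\nu(dx)<\infty$. Write $D(s,t]$ for demand in $(s,t]$, defined for convenience on the whole time axis. Assume $L,h,p>0$.

A policy specifies cumulative orders $Q(t)$ and cumulative sales $A(t)$. Both are nondecreasing, right-continuous, and zero at negative times. They are adapted to a filtration $(\mathcal F_t)$ such that demand after $t$ is independent of $\mathcal F_t$. The constraints are

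$$
A(t)-A(s)\le D(s,t]\quad(s<t),\qquad I(t):=Q(t-L)-A(t)\ge0 .
$$

The cost of a policy is

$$
\limsup_{T\to\infty}\frac1T\,\mathbb E\Bigl[h\int_0^TI(t)\,dt+p\bigl(D(0,T]-A(T)\bigr)\Bigr],
$$

and $\mathrm{OPT}$ is its infimum. The benchmark may randomize, order fractional amounts, and ration stock, but it may not discard stock. Restricting the benchmark further can only increase $\mathrm{OPT}$.

### 3.2 Normalized Parameters

Divide all costs by $h$, and set $a:=p/h$ and $\alpha:=a/L$. Let $F$ be the distribution function of $D:=D(0,L]$, with left-continuous inverse $F^{-1}$. Note that $F(0)=e^{-\lambda L}>0$. Then

$$
d(q)=\frac1q\int_0^qF^{-1}(s)\,ds,\qquad \mathcal L=\alpha\bigl(mL-d(e^{-1/\alpha})\bigr),
$$

$$
\mathcal E(S)=S+am-(1+\alpha)\,\mathbb E[D\mid D\le S].
$$

### 3.3 Replenishment Rules and Their Costs

The level-$S$ base-stock policy orders $S$ at time zero and reorders each sale, so $Q(t)=S+A(t)$ for $t\ge0$. Under the usual *partial-fill* rule, a customer receives as much of the request as is on hand. Under the *complete-fill* rule, a request is served if it fits and is otherwise lost entirely.

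**Proposition 1 (Erlang Upper Bound).** *Level $S$ costs exactly $\mathcal E(S)$ under complete fill and at most $\mathcal E(S)$ under partial fill.*

Appendix A gives the proof. The inequality holds because partial fill maximizes cumulative sales, and at a fixed level additional sales reduce both cost components.

Let $U$ be the infimum of the partial-fill costs, and let $\overline U:=\min_{S\ge0}\mathcal E(S)$. The minimum exists because $\mathcal E$ is lower semicontinuous and $\mathcal E(S)\ge S-mL$.

## 4. Main Results

### 4.1 Main Theorems

**Theorem 1 (Uniform Guarantee).** *For every compound Poisson demand with finite mean and all $L,a>0$,*

$$
\mathcal L\le\mathrm{OPT}\le U\le\overline U\le\frac e{e-1}\,\mathcal L .
$$

*The supremum of $\overline U/\mathrm{OPT}$ over these instances is $e/(e-1)$.*

**Corollary 1 (Choice of Level).** *Any minimizer $S^\star$ of $\mathcal E$ costs at most $\frac e{e-1}\mathrm{OPT}$ under either fill rule. If request sizes are integers, then $S^\star$ is an integer.*

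The last statement holds because $\mathbb E[D\mid D\le S]$ then depends only on $\lfloor S\rfloor$.

**Theorem 2 (Long Lead Times).** *Under the assumptions of Theorem 1:*

1. *$(1-4e^{-L/(4a)})\,\overline U\le\sqrt2\,\mathrm{OPT}$.*
2. *There is a universal constant $M$ such that $U\le\overline U\le\sqrt2\,\mathrm{OPT}$ whenever $L\ge Ma$.*
3. *For each fixed $\nu$ with $\int x^2\,\nu(dx)<\infty$, both $U/\mathrm{OPT}$ and $\overline U/\mathrm{OPT}$ tend to $\sqrt2$ as $a\to\infty$ and $L/a\to\infty$.*

We do not compute $M$. Part 1 is the explicit version of the bound.

### 4.2 Proof Structure

The proof has three steps.

(i) *Bound every policy from below.* Section 4.3 associates a stopping problem with each policy and proves $\mathrm{OPT}\ge\mathcal L$.

(ii) *Compare the two formulas.* Section 4.4 averages $\mathcal E$ over quantiles of $D$ to obtain $e/(e-1)$.

(iii) *Sharpen the comparison for long lead times.* Section 4.5 averages $\mathcal E$ with exponential weights to obtain $\sqrt2$.

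Section 4.6 proves tightness, and Section 4.7 treats periodic review.

### 4.3 A Lower Bound from Optimal Stopping

#### 4.3.1 Looking backward through one lead time.

In the next lemma, $H$ and $\ell$ are the policy's mean inventory and loss rate.

**Lemma 1 (Look-Back Inequality).** *For every policy with finite cost $C$, there are $H\ge0$ and $\ell\in[0,m]$ with $H+a\ell\le C$ and the following property. Put $Z_t:=(m-\ell)t-D(0,t]$. For every $n\ge1$ and every stopping time $\tau\in\{0,L/n,\dots,L\}$ of $Z$ sampled on this grid,*

$$
\mathbb E(H+Z_\tau)^+\le H. \tag{2}
$$

*Proof.* For $\beta>0$, write $\langle f\rangle:=\beta\int_0^\infty e^{-\beta t}\,\mathbb Ef(t)\,dt$. Set $H_\beta:=\langle I\rangle$ and $r_\beta:=\beta\langle A\rangle\in[0,m]$. If $J(T)$ is expected cost through time $T$, then

$$
H_\beta+a(m-r_\beta)=\beta^2\int_0^\infty e^{-\beta T}J(T)\,dT .
$$

The right side has limit superior at most $C$ as $\beta\downarrow0$. Choose a sequence along which $(H_\beta,r_\beta)$ converges, and call its limit $(H,m-\ell)$.

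Fix $n$ and $\tau$. For each grid point $s$, let $E_s:=\{\tau=s,\ H+Z_s>0\}$. These events are disjoint, and $E_s$ depends only on the demand increments up to $s$. Let $E_s(t)$ be the same event evaluated on the increments read backward from time $t$. Flow balance gives

$$
I(t)\ge\bigl[I(t-s)+Q(t-L)-Q(t-L-s)\bigr]-D(t-s,t].
$$

Since $s\le L$, the bracket is determined by time $t-s$. It is therefore independent of $E_s(t)$. Multiply by the indicator of $E_s(t)$, sum over $s$, and use $I(t)\ge0$:

$$
\mathbb EI(t)\ge\sum_s\Bigl\{\mathbb P(E_s)\,\mathbb E\bigl[I(t-s)+Q(t-L)-Q(t-L-s)\bigr]-\mathbb E\bigl[D(0,s];E_s\bigr]\Bigr\}.
$$

Now average over $t$ with weight $\beta e^{-\beta t}$. A delay of $s$ multiplies an average by $e^{-\beta s}$, and $Q(t-L)\ge A(t)$. Hence

$$
H_\beta\ge\sum_s\Bigl\{\mathbb P(E_s)\Bigl[e^{-\beta s}H_\beta+\frac{1-e^{-\beta s}}\beta\,r_\beta\Bigr]-\mathbb E\bigl[D(0,s];E_s\bigr]\Bigr\}.
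$$

Along the chosen sequence, the right side tends to $\sum_s\mathbb E[H+Z_s;E_s]=\mathbb E(H+Z_\tau)^+$. $\square$

#### 4.3.2 An exponential envelope.

Taking $\tau=L$ in (2) gives only the newsvendor bound. The other stopping times control the whole upper tail of $Z_L$.

**Lemma 2 (Exponential Envelope).** *Let $R_k=\xi_1+\dots+\xi_k$ have i.i.d. integrable steps. Suppose that $\delta>0$ satisfies*

$$
\mathbb E(\xi_1-x)^+\le\delta\,\mathbb P(\xi_1\ge x)\qquad(x>0). \tag{3}
$$

*Let $v(y):=\sup_{\tau\le n}\mathbb E(y+R_\tau)^+$, where $\tau$ ranges over stopping times. If $v(H)\le H$ for some $H\ge0$, then, with $B:=H+\delta$,*

$$
v(y)\le Be^{y/B-1}\qquad(y\in\mathbb R).
$$

*Proof.* The function $v$ is convex and 1-Lipschitz, and $v(y)\ge y^+$. Thus $v(y)=y$ for all $y\ge H$. The same holds for the value with any smaller number of steps, which lies between $y^+$ and $v(y)$.

Fix $y<H$. By backward induction, it is optimal to stop at the first time $\tau$ at which the payoff equals the remaining value. Hence $\tau\le T:=\inf\{k:y+R_k\ge H\}$.

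On $\{\tau<T\}$, the payoff is at most $H$. The event $\{\tau=T=k\}$ equals

$$
\{\tau\ge k\}\cap\{\xi_k\ge H-y-R_{k-1}\},
$$

and the threshold is positive on $\{\tau\ge k\}$. By (3), the conditional mean payoff on this event is at most $H+\delta$. Consequently,

$$
v(y)\le B\,\mathbb P(y+R_\tau\ge0).
$$

Using the same $\tau$ from the starting point $y+\varepsilon$ gives $v(y+\varepsilon)\ge v(y)+\varepsilon\,\mathbb P(y+R_\tau\ge0)$. The right derivative therefore satisfies $v'(y)\ge v(y)/B$ for $y<H$. This also holds on $[H,B]$, where $v(y)=y$.

It follows that $e^{-y/B}v(y)$ is nondecreasing on $(-\infty,B]$. Its value at $B$ is $B/e$, which proves the claim for $y\le B$. For $y>B$, use $y\le Be^{y/B-1}$. $\square$

#### 4.3.3 The quantile bound.

**Proposition 2 (Quantile Lower Bound).** *The pair $(H,\ell)$ of Lemma 1 satisfies*

$$
(m-\ell)L-d(q)\le H\log(1/q)\quad(0<q\le1),\qquad \mathbb E\sup_{t\le L}Z_t\le H. \tag{4}
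$$

*In particular, $\mathrm{OPT}\ge\mathcal L$.*

*Proof.* Sample $Z$ at spacing $L/n$. Its steps are at most $mL/n$, so Lemma 2 applies with $B=H+mL/n$. For every $y$,

$$
q\bigl(y+(m-\ell)L-d(q)\bigr)\le\mathbb E(y+Z_L)^+\le Be^{y/B-1}.
$$

Taking $y=B(1+\log q)$ and letting $n\to\infty$ proves the first inequality.

Next, start the stopping problem at $B-x$ and stop when the sampled walk first reaches $x>0$, or at time $L$. This gives

$$
B\,\mathbb P\bigl(\max_kZ_{kL/n}\ge x\bigr)\le v(B-x)\le Be^{-x/B}.
$$

The sampled maximum thus has mean at most $B$. The supremum exceeds it by at most $mL/n$, so the second inequality follows as $n\to\infty$.

Finally, take $q=e^{-1/\alpha}$ in (4) and multiply by $\alpha$ to obtain $\mathcal L\le H+a\ell\le C$. $\square$

### 4.4 The e/(e−1) Guarantee

Define

$$
g(x):=\alpha\bigl(mL-d(e^{-x/\alpha})\bigr),\qquad x\ge0 .
$$

This function is absolutely continuous on bounded intervals, with $g(0)=0$ and $g(1)=\mathcal L$. Put $q=e^{-x/\alpha}$ and $S=F^{-1}(q)$. For almost every $x$,

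$$
g'(x)=q\,d'(q)=S-d(q).
$$

Since $F(S)\ge q$, we have $\mathbb E[D\mid D\le S]=d(F(S))\ge d(q)$. Therefore

$$
\overline U\le\mathcal E(S)\le S-d(q)+\alpha\bigl(mL-d(q)\bigr)=g'(x)+g(x).
$$

Thus $g'$ plays the role of holding cost and $g$ that of lost-sales cost. Multiplying by $e^x$ and integrating gives

$$
g(x)\ge(1-e^{-x})\,\overline U. \tag{5}
$$

At $x=1$, this is $\overline U\le\frac e{e-1}\mathcal L$. Together with Propositions 1 and 2, it proves the inequalities of Theorem 1.

### 4.5 The √2 Guarantee for Long Lead Times

If $a\lambda\le1$, then $e^{-1/\alpha}\le F(0)$. In this case $\mathcal L=am=\mathcal E(0)$, and never ordering is optimal. Assume henceforth that $a\lambda>1$.

Let $W_t:=mt-D(0,t]$. For $\theta>0$,

$$
\mathbb Ee^{\theta W_t}=e^{t\psi(\theta)},\qquad\psi(\theta):=\int(e^{-\theta x}-1+\theta x)\,\nu(dx).
$$

Define

$$
\kappa(\theta):=\frac1\theta+a\psi'(\theta),\qquad N(\theta):=\int_0^\infty e^{-\theta S}F(S)\,dS=\frac{e^{L(\psi(\theta)-m\theta)}}\theta .
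$$

Because $F(S)\mathcal E(S)=\mathbb E[S-D+\alpha W_L;\,D\le S]$, Fubini's theorem gives

$$
\int_0^\infty e^{-\theta S}F(S)\bigl(\mathcal E(S)-\overline U\bigr)\,dS=N(\theta)\bigl(\kappa(\theta)-\overline U\bigr). \tag{6}
$$

The integrand is nonnegative, so $\overline U\le\kappa(\theta)$ for every $\theta$.

Put $b(x):=1-(1+x)e^{-x}$. The function $\theta\psi'(\theta)-\psi(\theta)=\int b(\theta x)\,\nu(dx)$ increases from $0$ to $\lambda$, so it equals $1/a$ at one point. Choose the unit of time so that $a=1$, and the unit of quantity so that this point is $\theta=1$. Cost ratios are unchanged, and $L$ now denotes the original $L/a$. In these units,

$$
\int b\,d\nu=1,\qquad \Theta:=1+\psi(1)=\psi'(1). \tag{7}
$$

The number $\Theta$ is the cost of the best constant-rate policy, although we only need the following two comparisons.

**Lemma 3 (Comparisons with $\Theta$).** *In the units of (7), let $\rho:=\int\min\{x^3,x\}\,\nu(dx)$. There is a universal $c>0$ such that*

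$$
\kappa(1/\sqrt2)\le\sqrt2\,\Theta-c\rho,\qquad \mathrm{OPT}\ge(1-4e^{-L/4})\,\Theta .
$$

Appendix B proves the lemma. Part 1 of Theorem 2 follows immediately.

To remove the exponential error, we show that a counterexample would have a nearly quadratic $\psi$. The transform (6) would then be too close to zero at one point to be the transform of a nonnegative function.

*Proof of Theorem 2, part 2.* All implied constants below are universal. Put $\varepsilon:=4e^{-L/4}$ and $\theta_0:=1/\sqrt2$. Suppose that $\overline U>\sqrt2\,\mathrm{OPT}$. Lemma 3 gives

$$
\sqrt2(1-\varepsilon)\Theta<\overline U\le\kappa(\theta_0)\le\sqrt2\,\Theta-c\rho .
$$

Thus both $\rho$ and $\kappa(\theta_0)-\overline U$ are $O(\varepsilon\Theta)$.

Uniformly for $\theta\in[1/2,1]$ and $x>0$,

$$
|x(1-e^{-\theta x})-2\theta b(x)|+|x^2e^{-\theta x}-2b(x)|=O(\min\{x^3,x\}).
$$

For $x\le1$ this is Taylor's formula, and for $x>1$ each term is $O(x)$. Integration against $\nu$ gives $\psi'(\theta)=2\theta+O(\rho)$ and $\psi''(\theta)=2+O(\rho)$. In particular, $\Theta=2+O(\rho)$. For large $L$, the bound $\rho=O(\varepsilon\Theta)$ therefore implies $\rho=O(\varepsilon)$ and $\Theta=O(1)$. Hence, on $[1/2,1]$,

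$$
\kappa(\theta)-\overline U=\frac{2(\theta-\theta_0)^2}\theta+O(\varepsilon),\qquad(\log N)''(\theta)=L\psi''(\theta)+\theta^{-2}=O(L).
$$

Set $\theta_j:=\theta_0+j/\sqrt L$ for $j=1,2$. These points lie in $[1/2,1]$ for large $L$, and the second estimate gives $N(\theta_0)N(\theta_2)=O(N(\theta_1)^2)$. The Cauchy–Schwarz inequality applied to (6) now yields

$$
\bigl(\kappa(\theta_1)-\overline U\bigr)^2\le O(1)\,\bigl(\kappa(\theta_0)-\overline U\bigr)\bigl(\kappa(\theta_2)-\overline U\bigr).
$$

For large $L$, the left side is at least $L^{-2}$ and the right side is $O(e^{-L/4}/L)$. This is impossible once $L$ exceeds a universal constant. $\square$

### 4.6 Tightness of the Factors

**The factor $e/(e-1)$ under complete fill.** Take $a=1$. Let $\nu$ consist of a unit atom at $1$ and the density $1/x$ on $(1,e]$. Then $\lambda=2$ and $m=e$.

Under complete fill at level $S$, mean inventory is at least $S-eL$, and every request above $S$ is lost. Since $S+\int_{x>S}x\,\nu(dx)\ge e$ for all $S\ge0$, we have $\overline U\ge e(1-L)$.

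Under partial fill at level one, every served customer takes the whole unit. Sales form a renewal process with mean spacing $L+1/2$, so

$$
\mathrm{OPT}\le1+e-\frac2{1+2L}\le e-1+4L .
$$

Letting $L\downarrow0$ completes the proof of Theorem 1.

**The factor $\sqrt2$ under either rule.** Fix $\nu$ with $\sigma^2:=\int x^2\,\nu(dx)<\infty$. Appendix C proves

$$
\mathrm{OPT}\le\sigma\sqrt{2a},\qquad\liminf\frac U{\sigma\sqrt a}\ge2\quad\text{as }a\to\infty,\ L/a\to\infty. \tag{8}
$$

Together with part 2 of Theorem 2, this proves part 3.

### 4.7 Periodic Review

The lower bound used the compound Poisson structure to make $\delta$ in Lemma 2 arbitrarily small. Retaining $\delta$ gives a result for general demand.

Let period demands $X_t\ge0$ be i.i.d. with mean $m\in(0,\infty)$. An order placed at the start of period $t$ arrives before demand in period $t+L$, where $L\ge0$ is an integer. Holding cost is charged on end-of-period stock, and demand is filled as far as stock permits. Keep $h=1$ and $a=p/h$, and put $\alpha:=a/(L+1)$. Define

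$$
\delta_X:=\sup\bigl\{\mathbb E[y-X_1\mid X_1\le y]:\ y<m,\ \mathbb P(X_1\le y)>0\bigr\}\le m,
$$

with value zero if the set is empty.

**Theorem 3 (Arbitrary I.I.D. Demand).** *In this periodic-review model, the best base-stock cost satisfies*

$$
U\le\frac e{e-1}\,(\mathrm{OPT}+\delta_X)\qqu\text{and}\qquad U\le\frac{\mathrm{OPT}}{1-(1+1/\alpha)^{-\alpha}} .
$$

*In particular, $U\le2\,\mathrm{OPT}$ whenever $p\ge h(L+1)$.*

Appendix D gives the proof.

## 5. A Numerical Example

Let $\lambda=L=h=1$ and $p=4$, with requests of one or two units equally likely. The probabilities $P_j:=\mathbb P(D=j)$ satisfy $P_0=e^{-1}$ and $jP_j=P_{j-1}/2+P_{j-2}$, where $P_{-1}:=0$. They give the following values.

| $S$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\mathcal E(S)$ | 6.000 | 5.333 | 3.882 | 3.652 | 3.575 | 4.064 |

Larger levels have $\mathcal E(S)\ge S-1.5\ge4.5$, so $S^\star=4$. The lower bound is $\mathcal L\approx2.724$, compared with $2.507$ for the newsvendor bound. Level four is therefore within a factor $1.32$ of optimal under either fill rule.

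## 6. Concluding Remarks

Under compound Poisson demand without setup costs, Erlang's formula determines the optimal lost-sales cost within a factor $e/(e-1)$ and selects a base-stock level with that guarantee. The lower bound is independent of the policy class, so it can also certify other heuristics.

For partial-fill base stock, the worst-case factor is exactly $\sqrt2$ on $hL\ge Mp$. Over all parameters, we have shown only that it lies in $[\sqrt2,e/(e-1)]$. The example in Section 4.6 shows that any improvement must use a sharper upper bound than $\mathcal E$. Positive setup costs also remain open.

## Appendix A. Proof of Proposition 1

**Cost in terms of sales.** Under either rule, $A(t)=0$ for $t<L$ and $I(t)=S+A(t-L)-A(t)$ for $t\ge L$. Since $0\le A(T)-A(t)\le S$ for $t\in[T-L,T]$, expected cost through $T$ is

$$
(S+am)T-(L+a)\,\mathbb EA(T)+O(1). \tag{9}
$$

**Partial fill sells more.** At an arrival of size $x$ at time $t\ge L$, partial fill gives

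$$
A(t)=\min\{A(t-)+x,\ S+A(t-L)\}.
$$

Complete-fill sales satisfy the same relation with $\le$. Induction over arrivals shows that partial fill has at least as many cumulative sales. By (9), it costs no more.

**The complete-fill sales rate.** We verify the product form for general $\nu$. Let $\pi$ be the law of the marked Poisson process on an interval of length $L$, conditioned on total size at most $S$. Start with accepted requests on $(-L,0]$ distributed as $\pi$, and run the complete-fill rule until time $t$. For $s\in[0,t]$, let $I(s)$ be $S$ minus the accepted total in $(s-L,s]$.

Accepted requests have conditional intensity $\mathbf 1\{x\le I(s-)\}\,\nu(dx)\,ds$. Their law on $(-L,t]$ therefore has the following density with respect to the marked Poisson law:

$$
\frac1{F(S)}\,\mathbf 1\{I(s)\ge0\text{ for all }s\in[0,t]\}\,\exp\Bigl(\int_0^t\nu\bigl((I(s),\infty)\bigr)\,ds\Bigr).
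$$

Reflecting the interval $(-L,t]$ leaves both this density and the Poisson law unchanged. The final window, reflected, thus has law $\pi$. Since $\pi$ is itself invariant under reflection, it is stationary. The stationary sales rate is $\mathbb E[D\mid D\le S]/L$.

As in Hu (2026), drive the stationary system and the actual system with the same customers from time $L$ onward. They coincide after the first customer-free interval of length $L$. That interval ends at a time of finite mean, so their expected cumulative sales differ by $O(1)$. Substitution in (9) gives $\mathcal E(S)$. $\square$

## Appendix B. Proof of Lemma 3

**The upper comparison.** We have $\sqrt2\,\Theta-\kappa(1/\sqrt2)=\int\zeta\,d\nu$, where

$$
\zeta(x):=\sqrt2\,(e^{-x}-1+x)-x\bigl(1-e^{-x/\sqrt2}\bigr).
$$

Here $\zeta(0)=\zeta'(0)=0$. The inequality $e^{-z}\ge1-z$ gives

$$
\zeta''(x)=e^{-x/\sqrt2}\Bigl[\sqrt2\,e^{-(1-1/\sqrt2)x}-\sqrt2+\frac x2\Bigr]\ge\Bigl(\frac32-\sqrt2\Bigr)xe^{-x/\sqrt2}.
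$$

Thus $\zeta(x)\ge cx^3$ on $[0,1]$ for a universal $c>0$. Convexity gives $\zeta(x)\ge x\zeta(1)\ge cx$ for $x\ge1$.

**The lower comparison.** We use two standard facts about $Z_t=W_t-\ell t$. The first is Spitzer's identity (Dia and Lamberton 2011, Proposition 1):

$$
\mathbb E\sup_{t\le T}Z_t=\int_0^T\frac{\mathbb EZ_t^+}t\,dt .
$$

The second is that, if $\ell=\psi(\theta)/\theta$ with $\theta>0$, then $\sup_{t\ge0}Z_t$ is exponential with mean $1/\theta$. This follows by stopping the martingale $e^{\theta Z_t}$, because $Z$ has negative drift and no upward jumps.

Consequently, $f(\ell):=\int_0^\infty t^{-1}\mathbb E(W_t-\ell t)^+dt$ satisfies $f(\psi(\theta)/\theta)=1/\theta$. Put $\ell^*:=\psi(1)$ and $Z^*_t:=W_t-\ell^*t$. By (7), the derivative of $\psi(\theta)/\theta$ at one equals one. Hence $f(\ell^*)=1$ and $f'(\ell^*)=-1$. Computing the right derivative by monotone convergence gives

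$$
\int_0^\infty\frac{\mathbb E(Z_t^*)^+}t\,dt=1,\qquad\int_0^\infty\mathbb P(Z_t^*>0)\,dt=1. \tag{10}
$$

For the pair $(H,\ell)$ of any policy with finite cost, (4) and Spitzer's identity imply

$$
H\ge\int_0^L\frac{\mathbb E[Z_t^*+(\ell^*-\ell)t;\ Z_t^*>0]}t\,dt .
$$

Adding $\ell\ge0$ and using (10) yields

$$
\mathrm{OPT}\ge\Theta-\int_L^\infty\Bigl\{\frac{\mathbb E(Z_t^*)^+}t+\ell^*\,\mathbb P(Z_t^*>0)\Bigr\}dt. \tag{11}
$$

It remains to bound this tail. The function $2(1-e^{-x/2})^2-b(x)$ vanishes at zero and has derivative $2e^{-x}(e^{x/2}-1-x/2)\ge0$. Therefore

$$
\frac{\psi(1)}2-\psi\Bigl(\frac12\Bigr)=\frac12\int(1-e^{-x/2})^2\,\nu(dx)\ge\frac14 .
$$

It follows that $\mathbb Ee^{Z_t^*/2}\le e^{-t/4}$. Both $z^+$ and $\mathbf 1\{z>0\}$ are at most $e^{z/2}$. For $L\ge1$, the integral in (11) is thus at most $4e^{-L/4}(1+\ell^*)=4e^{-L/4}\Theta$. For $L<1$, the claimed lower bound is negative. $\square$

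## Appendix C. Proof of (8)

**A feasible policy.** Order at the constant rate $m-\psi(\theta)/\theta>0$ and use partial fills. Inventory at time $L+t$ is distributed as $\sup_{s\le t}\{W_s-s\psi(\theta)/\theta\}$, whose mean is at most $1/\theta$. Flow balance then gives loss rate $\psi(\theta)/\theta\le\sigma^2\theta/2$. Minimizing $1/\theta+a\sigma^2\theta/2$ gives $\mathrm{OPT}\le\sigma\sqrt{2a}$.

**Every base-stock level.** We reduce the bound to Brownian last-passage percolation, as Martin (2004) does for lattice models near an axis.

Fix an integer $k$ and suppose $L\ge ka$. For $j=1,\dots,k$, the processes

$$
W^j(t):=mt-D\bigl((j-1)L,(j-1)L+t\bigr],\qquad0\le t\le ka,
$$

are independent. Define

$$
\Gamma:=\sup_{0=t_0\le\dots\le t_k=ka}\ \sum_{j=1}^k\bigl[W^j(t_j)-W^j(t_{j-1})\bigr].
$$

Any choice of the $t_j$ partitions $(0,k(a+L)]$ into the intervals $((j-1)L+t_{j-1},(j-1)L+t_j]$ and $k$ intervals of length $L$. Sales are at most demand on the former and at most $S$ on each of the latter. Total sales are therefore at most $kS+kam-\Gamma$.

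The same argument applies to every later interval of length $k(a+L)$. By (9), each level costs at least $\mathbb E\Gamma/k$.

As $a\to\infty$, Donsker's theorem gives convergence in distribution of $\Gamma/(\sigma\sqrt{ka})$ to the corresponding supremum $\mathcal B_k$ for $k$ independent Brownian motions on $[0,1]$. Doob's inequality bounds the second moments, so the means converge as well. Thus

$$
\liminf\frac U{\sigma\sqrt a}\ge\frac{\mathbb E\mathcal B_k}{\sqrt k}.
$$

The variable $\mathcal B_k$ has the law of the largest eigenvalue of a $k\times k$ matrix from the Gaussian unitary ensemble (Baryshnikov 2001; Gravner et al. 2001). In particular, $\mathbb E\mathcal B_k/\sqrt k\to2$. Letting $k\to\infty$ proves (8). $\square$

## Appendix D. Proof of Theorem 3

Put $n:=L+1$ and $D:=X_1+\dots+X_n$. Define $d$, $\mathcal E$, and $g$ as before, with $n$ in place of $L$. Let $\overline U$ be the infimum of $\mathcal E(S)$ over levels with $F(S)>0$. The proof of (5) is unchanged.

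**The upper bound.** Fix such a level $S$. Let $(Y_{1-n},\dots,Y_0)$ be $n$ independent demands conditioned to have sum at most $S$. For $t\ge1$, draw $Y_t$ from the demand distribution conditioned to be at most $S-Y_{t-1}-\dots-Y_{t-n+1}$.

This is the conditional law of one coordinate of the initial vector given the others. By exchangeability, every $n$ consecutive terms have the initial law. Hence $\mathbb EY_t=\mathbb E[D\mid D\le S]/n$. The conditioned distribution is stochastically smaller than the demand distribution. Generating $Y_t$ and $X_t$ from one new uniform variable therefore ensures $Y_t\le X_t$.

Count periods from the first delivery of $S$ units. Base-stock sales satisfy

$$
A_t=\min\{A_{t-1}+X_t,\ S+A_{t-n}\},\qquad A_t=0\quad(t\le0).
$$

The sums $Y_1+\dots+Y_t$ satisfy this relation with $\le$, so they are at most $A_t$. End-of-period stock is $S+A_{t-n}-A_t$, and (9) holds with $n$ in place of $L$. Thus $U\le\overline U$.

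**The lower bound.** For $k\le n$, deliveries in periods $t-k+1,\dots,t$ are determined before the demands of those periods. The proof of Lemma 1 therefore applies with integer look-back times and weights $(1-\beta)\beta^{t-1}$, $\beta\uparrow1$. For a policy with finite cost $C$, it gives $H+a\ell\le C$ and (2) for the walk with steps $m-\ell-X_t$ and horizon $n$.

These steps satisfy (3) for every $\delta>\delta_X$. Lemma 2 and the first calculation in Proposition 2 give $g(1)\le H+\delta_X+a\ell$. Inequality (5) at $x=1$ proves the first bound.

For the second, take $\tau=n$ in (2). For every $q\in(0,1]$,

$$
q\bigl(H+(m-\ell)n-d(q)\bigr)\le H .
$$

At $q=\alpha/(1+\alpha)$, this reads $g\bigl(\alpha\log(1+1/\alpha)\bigr)\le H+a\ell$. Apply (5) at that point. Finally, $(1+1/\alpha)^\alpha\ge2$ for $\alpha\ge1$. $\square$

## References

Arts, J., R. Levi, G.-J. van Houtum, B. Zwart. 2015. Base-stock policies for lost-sales models: Aggregation and asymptotics. Working paper, Eindhoven University of Technology.

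arXiv:2612.43377. An $e/(e-1)$ guarantee for capped base-surge or dual-index policies in periodic-review dual-sourcing. Preprint.

Baryshnikov, Y. 2001. GUEs and queues. *Probab. Theory Related Fields* 119 256–274.

Chen, J., P. L. Jackson, J. A. Muckstadt. 2011. Exact analysis of a lost sales model under stuttering Poisson demand. *Oper. Res.* 59(1) 249–253.

Darling, D. A., T. Liggett, H. M. Taylor. 1972. Optimal stopping for partial sums. *Ann. Math. Statist.* 43(4) 1363–1368.

Dia, E. H. A., D. Lamberton. 2011. Connecting discrete and continuous lookback or hindsight options in exponential Lévy models. *Adv. Appl. Probab.* 43(4) 1136–1165.

Feeney, G. J., C. C. Sherbrooke. 1966. The $(s-1,s)$ inventory policy under compound Poisson demand. *Management Sci.* 12(5) 391–411.

Goldberg, D., D. Katz-Rogozhnikov, Y. Lu, M. Sharma, M. Squillante. 2016. Asymptotic optimality of constant-order policies for lost sales inventory models with large lead times. *Math. Oper. Res.* 41(3) 898–913.

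Gravner, J., C. A. Tracy, H. Widom. 2001. Limit theorems for height fluctuations in a class of discrete space and time growth models. *J. Statist. Phys.* 102 1085–1132.

Hu, M. 2026. A 1.932 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576. Also listed as: A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems.

Huh, W. T., G. Janakiraman, J. A. Muckstadt, P. Rusmevichientong. 2009. Asymptotic optimality of order-up-to policies in lost sales inventory systems. *Management Sci.* 55(3) 404–420.

Janakiraman, G., S. Seshadri, J. G. Shanthikumar. 2007. A comparison of the optimal costs of two canonical inventory systems. *Oper. Res.* 55(5) 866–875.

Karlin, A. R., M. S. Manasse, L. A. McGeoch, S. Owicki. 1994. Competitive randomized algorithms for nonuniform problems. *Algorithmica* 11 542–571.

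Kaufman, J. S. 1981. Blocking in a shared resource environment. *IEEE Trans. Commun.* 29(10) 1474–1481.

Levi, R., G. Janakiraman, M. Nagarajan. 2008. A 2-approximation algorithm for stochastic inventory control models with lost sales. *Math. Oper. Res.* 33(2) 351–374.

Martin, J. B. 2004. Limiting shape for directed percolation models. *Ann. Probab.* 32(4) 2908–2937.

Roberts, J. W. 1981. A service system with heterogeneous user requirements. G. Pujolle, ed., *Performance of Data Communication Systems and Their Applications*. North-Holland, 423–431.

Tong, W., Y. Xu. 2026. Improved asymptotic approximation guarantees for continuous-review lost-sales and dual-sourcing inventory models. arXiv:2611.24889.

Xin, L. 2022. 1.79-approximation algorithms for continuous review single-sourcing lost-sales and dual-sourcing inventory models. *Oper. Res.* 70(1) 111–128.

Xin, L. 2026. Capped base-stock policies: A 2.33-approximation. Working paper, SSRN 7134538.

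Xin, L., D. A. Goldberg. 2016. Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models. *Oper. Res.* 64(6) 1556–1565.
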